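\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\indic}[1]{\mathbb{I}[#1]}
\newcommand{\FB}{\mathtt{FB}}
\newcommand{\SPro}{\mathtt{SPro}}
\newcommand{\BPro}{\mathtt{BPro}}
\newcommand{\SSam}{c\text{-}\mathtt{SellerSample}}
\newcommand{\BSam}{c\text{-}\mathtt{BuyerSample}}
\newcommand{\Wel}{\mathtt{Wel}}
\newcommand{\Rev}{\mathtt{Rev}}

\title{A Short Proof of Approximate Efficiency\\ in Bilateral Trade with Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that one party to a bilateral trade draws samples of the other party's
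type for as long as she likes, and then posts a price whose empirical profit is
at least $c$ times the best possible. Deng, Mao, Sivan, Wang, and Wu (2025)
proved that, for the better choice of the pricing party, the gains from trade
are within a factor of $25.2/c$ of the first best.

We give a short, self-contained proof of their theorem, with the factor improved
to $8/c$. The empirical revenues of all prices above a threshold are bounded by
one sum of i.i.d.\ terms, namely the empirical welfare at that threshold. This
gives a Markov-type inequality for the posted price, and it remains only to
compare that price with an independent copy of itself.
\end{abstract}

\section{Introduction}

\subsection{Efficiency of Delegated Pricing}

In \emph{bilateral trade}, a seller with private cost $v_s$ meets a buyer with
private value $v_b$, the two being drawn independently. Transferring the item
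creates a surplus of $v_b-v_s$, so the ideal outcome, called the \emph{first
best}, has trade exactly when $v_b>v_s$. Myerson and Satterthwaite~\cite{MS83}
showed that incentive compatibility, individual rationality, and budget balance
generally rule this outcome out. A constant fraction of its surplus is
nevertheless attainable: by a theorem of Deng, Mao, Sivan, and
Wang~\cite{DMSW22}, it is enough to let the right party make a
profit-maximizing take-it-or-leave-it offer.

\subsection{Pricing from Samples}

To make such an offer, one has to know the other party's distribution. Deng,
Mao, Sivan, Wang, and Wu~\cite{DMSWW25} showed that samples are enough, even
when the pricing party decides adaptively how many to draw and only secures a
$c$-fraction of the optimal empirical profit. Their main theorem bounds the
approximation factor by $25.2/c$.

That proof has two parts. The first, quoted from Fei~\cite{Fei22}, bounds the
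first best by the profits of fully informed agents. It now has a very short
proof, due to Hartline and Wang~\cite{HW25}. The second part shows that a
sample-based price generates gains from trade comparable to those profits, and
most of the work lies there. After a normalization, it discretizes the
distribution, solves a recurrence for the hitting probability of a random walk
with two step sizes, extends the answer to lattice distributions by a coupling
at each support point, and rounds general supports to the lattice
\cite[Lemmas 4.4--4.8]{DMSWW25}. We know of no earlier simplification of this
second part.

\subsection{Our Results}

We prove the theorem of~\cite{DMSWW25}, for the same distributions and
strategies, with $8/c$ in place of $25.2/c$ (Theorem~\ref{thm:main}). The
discretization, the recurrence, the coupling at each support point, and the
rounding are all replaced by one observation.
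\begin{quote}
For a seller with cost $0$, every price $r\ge t$ collects from the samples at
most the sum of those samples that are at least $t$.
\end{quote}
This sum does not depend on $r$, and its terms are i.i.d.\ with mean equal to
the welfare of the price $t$. A single use of the classical maximal inequality
for running averages therefore handles all high prices and all stopping times at
once. The outcome is (Theorem~\ref{thm:tail})
\[
\Pr[\text{the posted price is at least } t]\;\le\;
\frac{\text{welfare of the price } t}{c\cdot\text{optimal revenue}}.
\]
When $t$ is an independent copy of the posted price, the left side averages to
at least $\frac12$. So the expected welfare is at least $\frac c2$ times the
optimal revenue. The coefficient in~\cite{DMSWW25} is $\frac c8$, and ours is
the best possible at $c=1$.

The proof of Theorem~\ref{thm:main} quotes no outside result. Its two known
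ingredients, the maximal inequality and the bound of Hartline and Wang, are both
proved below.

\subsection{Further Related Work}

\paragraph{Bilateral Trade.}
With known distributions, the approximation factor of delegated pricing was
lowered from $8.23$~\cite{DMSW22} to $3.15$ by Fei~\cite{Fei22}, to $\pi$ by
Jo~\cite{Jo26}, and to $e$ by Bei, Wu, and Zhou~\cite{BWZ26}. We use the factor
$4$ of Hartline and Wang~\cite{HW25} because its proof is the shortest. The
proof of Lemma~\ref{lem:profits} is their geometric argument written with
integrals.

\paragraph{Sample Access and Maximal Inequalities.}
From~\cite{DMSWW25} we keep the plan of comparing sample-based welfare with
optimal revenue, the device of discarding the samples below a benchmark price
(their Lemma~4.4), and the view of adaptive sampling as a random walk.
Lemma~\ref{lem:maximal} is the i.i.d.\ case of the maximal ergodic inequality of
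Wiener~\cite{Wie39} and of Yosida and Kakutani~\cite{YK39}. The proof we give is
Garsia's~\cite{Gar65}; see Steele~\cite{Ste15} for an exposition. Symmetry
between two independent draws is familiar from single-sample pricing, as
in~\cite{BGG20,KPV22}. What is new here, to our knowledge, is the domination by
a single sum, the resulting tail bound, and its use at an independent copy of
the price.

\section{Preliminaries}

\subsection{Bilateral Trade}

The cost $v_s\sim F_s$ and the value $v_b\sim F_b$ are independent real random
variables. Their distributions may have atoms and unbounded supports, and
expectations of nonnegative quantities may be infinite. Writing
$z^+=\max(z,0)$, the first best is
\[
\FB=\E\big[(v_b-v_s)^+\big].
\]
The optimal expected profits of a seller and a buyer who know the distributions
are
\[
\SPro=\E_{v_s}\Big[\sup_{p}\,(p-v_s)\Pr_{v_b}[v_b\ge p]\Big]
\quad\text{and}\quad
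\BPro=\E_{v_b}\Big[\sup_{p}\,(v_b-p)\Pr_{v_s}[v_s\le p]\Big].
\]
Both suprema are nonnegative, since an agent can name his or her own type as the
price.

\subsection{Empirically Optimal Strategies}

The seller has an infinite stream $v^{(1)},v^{(2)},\ldots$ of i.i.d.\ samples
from $F_b$, independent of $(v_s,v_b)$. Her strategy uses her cost, the samples,
and possibly private randomness to choose a finite sample size $k$ and a price
$r_s$. Let
\[
N(p)=\big|\{i\le k : v^{(i)}\ge p\}\big|,
\]
so that the empirical profit of a price $p$ is $(p-v_s)N(p)/k$.

\begin{definition}[$c$-EO strategies~\cite{DMSWW25}]
\label{def:eo}
Let $c\in(0,1]$. A strategy of the seller is \emph{$c$-EO} (empirically optimal)
if
\begin{equation}\label{eq:eo}
(r_s-v_s)\,N(r_s)\;\ge\;c\,(p-v_s)\,N(p)\qquad\text{for all } p\in\mathbb R
\end{equation}
whenever one of her $k$ samples exceeds $v_s$, and $r_s=v_s$ otherwise. A
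strategy of the buyer, who samples from $F_s$ and offers a price $r_b$, is
$c$-EO if negating all types, samples, and prices turns it into a $c$-EO
strategy of a seller with cost $-v_b$.
\end{definition}

The formal definition in~\cite{DMSWW25} requires a sample above $v_s$, and
leaves out the costs for which none can occur. Posting $r_s=v_s$ is mentioned
there as an alternative convention. Definition~\ref{def:eo} covers both. The
gains from trade of the two strategies are
\[
\SSam=\E\big[(v_b-v_s)\,\indic{v_b\ge r_s}\big]
\quad\text{and}\quad
\BSam=\E\big[(v_b-v_s)\,\indic{v_s\le r_b}\big].
\]

\section{Main Result}

The following is Theorem~3.1 of~\cite{DMSWW25} with a smaller constant.

\begin{theorem}
\label{thm:main}
For all distributions $F_s$ and $F_b$, all $c\in(0,1]$, and all $c$-EO
strategies of the two agents,
\[
\frac{8}{c}\cdot\max\big(\SSam,\ \BSam\big)\;\ge\;\FB .
\]
\end{theorem}

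We pass through the profits $\SPro$ and $\BPro$, beginning with the known fact
that they cover the first best.

\begin{lemma}[\cite{HW25}]
\label{lem:profits}
For all $F_s$ and $F_b$, we have $\FB\le 2\,(\SPro+\BPro)$.
\end{lemma}

\begin{proof}
Let $G(b)=\E[(b-v_s)^+]$, so that $\FB=\E[G(v_b)]$. We may assume
$\SPro<\infty$. Since $\SPro\ge G(p)\Pr[v_b\ge p]$ for every $p$, the function
$G$ is finite at some $p$, and hence everywhere by $G(b)\le G(p)+|b-p|$.

Write $v_s=Q(u)$, where $u$ is uniform on $(0,1)$ and $Q$ is the nondecreasing
quantile function, characterized by $Q(u)\le y\iff u\le\Pr[v_s\le y]$. Fix a
value $b$ and let $x=\Pr[v_s\le b]$. Then $G(b)=\int_0^x(b-Q(u))\,du$, and a
change of variable gives $\frac12G(b)=\int_0^{x/2}(b-Q(2u))\,du$. Subtracting,
\[
\frac12\,G(b)=\int_0^{x/2}\big(Q(2u)-Q(u)\big)\,du
+\int_{x/2}^{x}\big(b-Q(u)\big)\,du .
\]
The first integral is the profit against the value $b$ of a seller who asks
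$Q(2u)$ when $u<\frac12$ and her own cost otherwise. This rule does not depend
on $b$, so the integral averages to at most $\SPro$ over $b\sim F_b$. The second
integral vanishes if $x=0$, and is otherwise at most $\frac x2\,(b-Q(x/2))$. A
buyer with value $b$ earns at least this much by offering $Q(x/2)$, so the
second integral averages to at most $\BPro$.
\end{proof}

The samples enter only through the next theorem, which is proved in
Section~\ref{sec:tail}.

\begin{theorem}
\label{thm:half}
For all $F_s$ and $F_b$, all $c\in(0,1]$, and all $c$-EO strategies,
\[
\SSam\ge\frac c2\cdot\SPro
\quad\text{and}\quad
\BSam\ge\frac c2\cdot\BPro .
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:profits} and Theorem~\ref{thm:half},
\[
\FB\le 4\max(\SPro,\BPro)\le\frac8c\,\max\big(\SSam,\ \BSam\big).\qedhere
\]
\end{proof}

Sharper profit bounds can be substituted for Lemma~\ref{lem:profits}. For
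nonnegative types with finite means, Bei, Wu, and Zhou~\cite{BWZ26} prove
$\FB\le\frac e2(\SPro+\BPro)$, which turns $8/c$ into $2e/c<5.44/c$.

\section{Sample-Based Prices Are Rarely Too High}
\label{sec:tail}

It suffices to prove Theorem~\ref{thm:half} for the seller, because the negation
in Definition~\ref{def:eo} exchanges the two roles while preserving profits and
gains from trade. Condition on her cost, and subtract it from all values and
prices. She now has cost $0$ and faces a value $v$ with some distribution $F$ on
$\mathbb R$. Call her price $r$, and for $p\ge0$ let
\[
\Wel(p)=\E_{v\sim F}\big[v\,\indic{v\ge p}\big]
\quad\text{and}\quad
\Rev(p)=p\cdot\Pr_{v\sim F}[v\ge p].
\]
If she has seen no positive sample, then $r=0$. Otherwise the right side
of~\eqref{eq:eo} is positive for some $p$, and so
\begin{equation}\label{eq:eo0}
r>0,\qquad N(r)\ge1,\qquad\text{and}\qquad
r\,N(r)\ge c\,p\,N(p)\ \text{ for all } p .
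\end{equation}

\begin{theorem}
\label{thm:tail}
For every $c$-EO strategy, every $p>0$, and every $t\ge0$,
\[
\Wel(t)\;\ge\;c\cdot\Rev(p)\cdot\Pr[r\ge t].
\]
\end{theorem}

We first explain why this is all that is needed.

\begin{proof}[Proof of Theorem~\ref{thm:half} assuming Theorem~\ref{thm:tail}]
Let $r'$ be an independent copy of $r$. By symmetry, $\Pr[r\ge r']\ge\frac12$.
Apply Theorem~\ref{thm:tail} with $t=r'$ and average over $r'$. For every $p>0$,
this gives
\[
\E[\Wel(r)]=\E[\Wel(r')]\;\ge\;c\cdot\Rev(p)\cdot\Pr[r\ge r']
\;\ge\;\frac c2\cdot\Rev(p).
\]
The actual buyer is independent of $r$, so the left side equals the gains from
trade conditional on the seller's cost. Taking the supremum over $p$ and then
averaging over the cost yields $\SSam\ge\frac c2\cdot\SPro$.
\end{proof}

Theorem~\ref{thm:tail} takes two steps. Section~\ref{sec:maximal} bounds the
probability that a running average is ever large, and Section~\ref{sec:single}
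shows that a high price forces one particular running average to be large.

\subsection{Running Averages}
\label{sec:maximal}

\begin{lemma}[Maximal inequality~\cite{Wie39,YK39,Gar65}]
\label{lem:maximal}
If $Y_1,Y_2,\ldots$ are i.i.d.\ and nonnegative, then for every $a>0$,
\[
a\cdot\Pr\big[\,Y_1+\cdots+Y_n\ge an\text{ for some } n\ge1\,\big]
\;\le\;\E[Y_1].
\]
\end{lemma}

\begin{proof}
We may assume $\E[Y_1]<\infty$. Let $S_n=\sum_{i=1}^n(Y_i-a)$, with $S_0=0$. Fix
$m\ge1$, and let $A_m$ be the event that $S_n\ge0$ for some $1\le n\le m$. The
variables
\[
M=\max_{0\le n\le m}S_n
\quad\text{and}\quad
M'=\max_{0\le n\le m}(S_{n+1}-S_1)
\]
are nonnegative, integrable, and identically distributed. On $A_m$, the maximum
$M$ is attained at some $n\ge1$, so $M\le S_1+M'=Y_1-a+M'$. Off $A_m$, we have
$M=0$. In both cases,
\[
M+a\,\indic{A_m}\;\le\;Y_1+M'.
\]
Take expectations, cancel $\E[M]=\E[M']$, and let $m\to\infty$.
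\end{proof}

\subsection{One Sum for All High Prices}
\label{sec:single}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
Let $q=\Pr[v\ge p]$, and assume $q>0$, as otherwise $\Rev(p)=0$. If $t\le p$,
then $\Wel(t)\ge\Wel(p)\ge\Rev(p)$ and we are done. So let $t>p$.

Let $X_1,X_2,\ldots$ list, in order, the samples of the whole infinite stream
that are at least $p$. They do not depend on the seller's strategy, and they are
i.i.d.\ with the distribution of $v$ conditioned on $v\ge p$. Hence the
variables $Y_i=X_i\,\indic{X_i\ge t}$ are i.i.d.\ and nonnegative, with mean
$\Wel(t)/q$.

Suppose that $r\ge t$. Then~\eqref{eq:eo0} holds, and $n=N(p)$ satisfies
$n\ge N(r)\ge1$. Among $X_1,\ldots,X_n$, exactly $N(r)$ are at least $r$, and
each of these has $Y_i=X_i\ge r$. Therefore
\[
Y_1+\cdots+Y_n\;\ge\;r\,N(r)\;\ge\;cp\,n .
\]
Thus the event $r\ge t$ is contained in the event of Lemma~\ref{lem:maximal}
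with $a=cp$, and so $cp\cdot\Pr[r\ge t]\le\Wel(t)/q$. Multiplying by $q$ gives
the theorem.
\end{proof}

The proof of Theorem~\ref{thm:main} is now complete. As a by-product, we also
halve the failure probability $2\delta/c$ of~\cite[Theorem~4.2]{DMSWW25}, which
brings it down to the lower bound stated in~\cite[Proposition~4.3]{DMSWW25}.

\begin{corollary}
\label{cor:prob}
Suppose that $R=\sup_{p>0}\Rev(p)$ is positive and finite. Then every $c$-EO
strategy satisfies $\Pr[\Wel(r)\le\delta R]\le\delta/c$ for all $\delta>0$.
\end{corollary}

Appendix~\ref{app} proves this corollary and shows that Theorem~\ref{thm:half}
is tight at $c=1$. Neither fact is used above.

\appendix

\section{Omitted Proofs}
\label{app}

\subsection{Proof of Corollary~\ref{cor:prob}}

Let $T=\{t\ge0:\Wel(t)\le\delta R\}$, which we may assume is nonempty. Taking
the supremum over $p$ in Theorem~\ref{thm:tail} gives $\Pr[r\ge t]\le\delta/c$
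for every $t\in T$. Since $\Wel$ is nonincreasing on $[0,\infty)$, the set $T$
is the union of a nested sequence of intervals
$[t_1,\infty)\subseteq[t_2,\infty)\subseteq\cdots$ with every $t_j\in T$. Hence
$\Pr[r\in T]=\lim_j\Pr[r\ge t_j]\le\delta/c$. \qed

\subsection{Tightness of Theorem~\ref{thm:half}}

Let $v_s=0$, and let $v_b$ be uniform on $[1,1+\varepsilon]$. The price $1$
always sells, so $\SPro\ge1$. Drawing one sample and posting it is a $1$-EO
strategy. It sells with probability $\frac12$, so its gains from trade are at
most $(1+\varepsilon)/2$. Letting $\varepsilon\to0$ shows that the coefficient
$\frac12$ cannot be increased at $c=1$. \qed

\end{document}
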